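\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}

\DeclareMathOperator{\supp}{supp}
\newcommand{\All}[1]{\mathrm{All}\,#1}

\title{\sffamily\bfseries A short proof of the characterisation of symmetric
reactive Nash equilibria in repeated additive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We consider symmetric two-player games with finitely many actions and additive
payoffs, repeated without discounting. Lesigang, Hilbe and Glynatsi recently
determined which reactive strategies, that is, strategies that respond only to
the co-player's last action, are symmetric Nash equilibria of such a game.
Their proof passes through five lemmas and an earlier theorem on best
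responses. We prove their theorem in full, in about a page and without these
auxiliary results. The argument uses one relation twice: in the long run, a
reactive player's action frequencies are a fixed linear image of the
co-player's. Inserted into the payoff, this relation evaluates all deviations
at once, whatever their memory. Applied to self-play, it shows that the actions
in long-run use form the set that the theorem asks for.\\

\noindent
\textbf{keywords:} repeated games, additive payoffs, reactive strategies,
symmetric Nash equilibria, effective payoffs

\section{Introduction}

Reactive strategies are a basic model of reciprocity. A player who uses one
looks at what the co-player did in the last round and answers with a possibly
random action~\cite{NS,Baklanov}. Such a rule is described by a few numbers,
but a player who deviates from it may use the entire history of play. An
equilibrium test therefore has two parts. One has to bound the payoff of every
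deviation, and one has to compare the bound with what the strategy earns
against itself.

A series of results has made the first part easier. Against a player with
bounded memory, remembering more than that player brings no
advantage~\cite{PD,LNZ}. Against a player who reacts to the co-player's last
$n$ actions, it is enough to try deterministic rules based on one's own last
$n$ actions~\cite{GANH}. If the game is \emph{additive}, so that a payoff is a
term for one's own action plus a term for the co-player's, then $n-1$ actions
suffice~\cite{LHG25}. For $n=1$, only constant play remains to be tested.

Lesigang, Hilbe and Glynatsi~\cite{LHG26} settled the second part for $n=1$.
They characterised the reactive strategies that are symmetric Nash equilibria
of an undiscounted symmetric additive game with finitely many actions. Their
proof, the only one we know of, takes the bound on deviations
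from~\cite{LHG25}. It then uses a version of Akin's lemma to replace a
finite-memory opponent by a memoryless one, and expands the payoff of the
latter by a formula from~\cite{LHG25}. This gives a characterisation through
stationary distributions, which a minimality argument turns into the final
statement.

In this paper we give a shorter proof of the same theorem, in which both parts
of the test are one calculation. We credit each action with its immediate
payoff and with the expected value of the reply that it provokes. Any strategy
then earns the average credit of the actions it plays. No auxiliary opponent,
prior theorem on best responses or minimality argument is needed.

The ingredients have precedents. Attaching the reply to the action that caused
it is the idea behind the \emph{effective payoffs} of Kamihigashi and
Furusawa~\cite{KF}, who study pure reactive equilibria of discounted games with
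intervals as action sets. We borrow their term. The recursion for the action
probabilities of a reactive player is classical for two actions~\cite{NS};
see~\cite[Section~II\,B]{WP} for a recent use in the payoff of the donation
game. Its time average is the reactive case of Akin's lemma~\cite{Akin} and
occurs in the appendix of~\cite{LHG26}. Telescoping sums of this kind also
underlie autocratic strategies~\cite{MH,DM}. Finally, the idea of writing the
self-payoff as an average of the payoffs of constant play, and reading off its
support, is from~\cite{LHG26}. Our contribution is the direct route from these
elementary ideas to the theorem.

\section{Model}

\subsection{Game setup}

The setting is that of~\cite{LHG26}. Two players repeatedly and simultaneously
choose actions from a finite set $A$. The stage game is symmetric and additive:
there are functions $f,h\colon A\to\mathbb{R}$ such that playing $a$ against
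$b$ pays
\[
    g(a,b)=f(a)+h(b).
\]
We write functions on $A$ as column vectors and probability distributions as
row vectors.

A \emph{strategy} assigns a distribution on $A$ to each finite history. Given
the history, the players randomise independently. A strategy $p$ is
\emph{reactive} if, after a possibly random first move, it plays $a$ with
probability $p_b(a)$ whenever the co-player has just played $b$. The first move
is part of the strategy. We let $P$ be the stochastic matrix with entries
$P_{ba}=p_b(a)$. The strategy that plays $a$ in every round is written
$\All{a}$.

\subsection{Calculation of payoffs}\label{sec:payoffs}

Let an arbitrary strategy $\sigma$ meet a reactive strategy $p$. Let $x_t$ and
$y_t$ be the distributions of the actions of $\sigma$ and $p$ in round $t$, and
let $\bar x_\tau$ and $\bar y_\tau$ be their averages over $t=1,\dots,\tau$. By
additivity, the expected payoff of $\sigma$ in round $t$ is $x_tf+y_th$, even
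if the two actions are correlated. The \emph{long-term payoff} of $\sigma$ is
\begin{equation}\label{eq:payoff}
    \pi(\sigma,p)\coloneqq
    \limsup_{\tau\to\infty}\,(\bar x_\tau f+\bar y_\tau h).
\end{equation}
This is the payoff of~\cite{LHG26} whenever the limit exists. The upper limit
lets us admit all other deviations too.

When $p$ meets itself, the pairs of actions form a Markov chain on $A\times A$
with transition matrix
\[
    M_{(a,b),(a',b')}=p_b(a')\,p_a(b').
\]
From any start, the time-averaged distributions of a finite Markov chain
converge to a stationary distribution. This standard fact is needed already to
state the theorem, and we recall its proof in the Appendix. We write $v$ for
the stationary distribution obtained in this way when both players make the
first move of $p$. By symmetry, the two marginals of $v$ are the same
distribution $\mu$ on $A$. Thus $\bar x_\tau=\bar y_\tau\to\mu$ in self-play,
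and for every $S\subseteq A$,
\begin{equation}\label{eq:marginal}
    \supp v\subseteq S\times S
    \quad\Longleftrightarrow\quad
    \supp\mu\subseteq S.
\end{equation}

\subsection{Symmetric Nash equilibria}

A \emph{best response} to $p$ is a maximiser of $\pi(\,\cdot\,,p)$ over all
strategies, with no restriction on memory. We call $p$ a (symmetric)
\emph{Nash equilibrium} if $p$ is itself such a maximiser.

\section{Results}

\subsection{Characterisation of reactive Nash equilibria}

The following is Theorem~3.1 of~\cite{LHG26}.

\begin{Theo}[Lesigang, Hilbe and Glynatsi]\label{thm:main}
    Consider a symmetric additive game with finite action set $A$, repeated
    without discounting. A reactive strategy $p$ is a Nash equilibrium if and
    only if some non-empty set $S\subseteq A$ satisfies the following
    conditions.
    \begin{enumerate}
        \item $p_b(a)=0$ whenever $b\in S$ and $a\notin S$.
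        \item If $M$ has more than one stationary distribution, then the first
        move of $p$ is such that $\supp v\subseteq S\times S$.
        \item $\pi(\All{a},p)=\pi(\All{a'},p)$ whenever $a,a'\in S$.
        \item $\pi(\All{a},p)\geq\pi(\All{a'},p)$ whenever $a\in S$ and
        $a'\notin S$.
    \end{enumerate}
\end{Theo}

\noindent
Conditions~1 and~2 confine self-play to $S$ in the long run, while
Conditions~3 and~4 concern incentives. We link the two pairs of conditions
through the \emph{effective payoff}
\[
    w\coloneqq f+Ph,
    \qquad\text{that is,}\qquad
    w(a)=f(a)+\sum_{b\in A}p_a(b)\,h(b).
\]

\begin{proof}
We first compute payoffs against $p$ and then identify $S$.

\medskip
\noindent\emph{Step 1: payoffs.}
Let $\sigma$ be any strategy. After every history in which $\sigma$ last played
$a$, the reactive player draws from $p_a$. Hence $y_{t+1}=x_tP$, and averaging
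over $t=1,\dots,\tau$ gives
\begin{equation}\label{eq:key}
    \bar y_\tau-\bar x_\tau P=\frac{y_1-y_{\tau+1}}{\tau}\longrightarrow 0 .
\end{equation}
Substituting into~\eqref{eq:payoff}, we obtain
\begin{equation}\label{eq:effective}
    \pi(\sigma,p)=\limsup_{\tau\to\infty}\ \bar x_\tau w .
\end{equation}
In particular,
\[
    \pi(\sigma,p)\leq\max w,
    \qquad
    \pi(\All{a},p)=w(a),
    \qquad
    \pi(p,p)=\mu w .
\]
So the best payoff against $p$ is $\max w$, and $p$ is a Nash equilibrium
exactly when $\mu w=\max w$. Let $W$ be the set of actions that maximise $w$.
An average of $w$ equals $\max w$ precisely when all its weight lies on $W$.
Therefore
\begin{equation}\label{eq:criterion}
    p\text{ is a Nash equilibrium}
    \quad\Longleftrightarrow\quad
    \supp\mu\subseteq W .
\end{equation}
Moreover, Conditions~3 and~4 together say exactly that $S\subseteq W$.

\medskip
\noindent\emph{Step 2: the set $S$.}
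$(\Rightarrow)$ Let $p$ be a Nash equilibrium and take the non-empty set
$S=\supp\mu$. Condition~2 holds by~\eqref{eq:marginal}, and Conditions~3 and~4
hold by~\eqref{eq:criterion}. For $\sigma=p$, Equation~\eqref{eq:key} gives
$\mu=\mu P$. Thus, for $a\notin S$,
\[
    0=\mu(a)=\sum_{b\in S}\mu(b)\,p_b(a).
\]
Each $\mu(b)$ in this sum is positive, so Condition~1 follows.

$(\Leftarrow)$ Let $S$ satisfy the four conditions. We claim that
$\supp v\subseteq S\times S$. If $M$ has several stationary distributions, this
is Condition~2. If it has only one, then every start leads to $v$. We may then
start the chain in $S\times S$, which it never leaves by Condition~1. This
proves the claim. Hence $\supp\mu\subseteq S\subseteq W$, and $p$ is a Nash
equilibrium by~\eqref{eq:criterion}.
\end{proof}

The payoffs $\pi(p,p)$ and $\pi(\All{a},p)$ are true limits, and all other
payoffs were only bounded from above. The proof is therefore equally valid if
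one takes the lower limit in~\eqref{eq:payoff}, or admits only those deviations
whose average payoff converges.

\subsection{Supports and best responses}

In~\cite{LHG26}, an equilibrium is called \emph{$S$-supporting} for the minimal
set $S$ that satisfies the four conditions. The proof above identifies this
set. It also gives Proposition~3.7 of~\cite{LHG26} without that proposition's
assumption of finite memory.

\begin{Prop}\label{prop:best}
    In the setting of Theorem~\ref{thm:main}, let $p$ be a reactive Nash
    equilibrium. Then $\supp\mu$ is the smallest non-empty set that satisfies
    Conditions~1--4. If $S$ is any such set, then every strategy $\sigma$ whose
    play against $p$ has $\bar x_\tau(a)\to0$ for all $a\notin S$ is a best
    response to $p$.
\end{Prop}

\begin{proof}
    The first half of Step~2 shows that $\supp\mu$ satisfies the conditions. The
    second half shows that every such $S$ contains $\supp\mu$. Since
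    $S\subseteq W$, the assumption on $\sigma$ gives $\bar x_\tau w\to\max w$,
    and~\eqref{eq:effective} applies.
\end{proof}

By~\eqref{eq:effective}, a reactive strategy gives all co-players the same
payoff if and only if $w$ is constant. These strategies are the reactive
equalizers~\cite{BNS,PD}. They are exactly those for which $S=A$ satisfies the
four conditions, although $A$ need not be the smallest set that does.

\subsection{Three action donation game}

The example in~\cite{LHG26} has actions $C$, $M$ and $D$, which cost $c_1$,
$c_2$ and $0$ and give the co-player $b_1$, $b_2$ and $0$. (In this subsection
$M$ denotes an action.) The effective payoffs are
\begin{align*}
    w(C)&=b_1p_C(C)+b_2p_C(M)-c_1,\\
    w(M)&=b_1p_M(C)+b_2p_M(M)-c_2,\\
    w(D)&=b_1p_D(C)+b_2p_D(M).
\end{align*}
This game shows why the first move enters the theorem. Suppose that
$b_1-c_1>b_2-c_2>0$, and let $p$ copy the co-player's last action. Then $P$ is
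the identity matrix and $W=\{C\}$, so $S=\{C\}$ satisfies Conditions~1, 3
and~4. However, $\mu$ is just the distribution of the first move.
By~\eqref{eq:criterion}, $p$ is a Nash equilibrium if and only if it opens with
$C$ with probability one.

\section{Discussion}

We have derived the characterisation of~\cite{LHG26} from the
relation~\eqref{eq:key}. Reactivity makes the action frequencies of $p$ a
linear function of the deviator's, and additivity makes the payoff a linear
function of both. The deviator thus faces a one-shot choice with payoff
vector~$w$. A reactive strategy is an equilibrium when, against itself, it
solves this one-shot problem in the long run.

The main saving comes from inserting~\eqref{eq:key} directly into the payoff,
before assuming that any frequencies converge. In~\cite{LHG26}, the limiting
form of this relation is deduced from the general Akin lemma (Lemma~4.1). It
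serves to compare two different matches (Lemma~3.2), after which the payoff in
the second match still has to be computed (Lemma~3.3). The bound on arbitrary
deviations is a separate input~\cite{LHG25}. Equations~\eqref{eq:key}
and~\eqref{eq:effective} replace all four of these results. In particular, the
self-payoff formula of~\cite[Corollary~3.4]{LHG26} and the case $n=1$ of the
best-response theorem of~\cite{LHG25} are both immediate
from~\eqref{eq:effective}.

A smaller saving comes from the choice of $S$. The original proof starts with
the set of all optimal actions (Lemma~3.5), which need not satisfy Condition~1,
and then passes to a minimal set and argues by contradiction (Lemma~3.6). Our
Step~2 uses stationarity in the same way as that last lemma. By starting from
$\supp\mu$, however, it has positive weights from the outset, and minimality
follows afterwards.

\section*{Appendix}

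For completeness we give the textbook proof of the fact quoted in
Section~\ref{sec:payoffs}. It applies to every finite chain, including
reducible and periodic ones.

Let $M$ be a finite stochastic matrix and put
$Q_\tau=\frac1\tau\sum_{t=0}^{\tau-1}M^t$. These matrices are stochastic, so
they lie in a compact set. Since
\[
    Q_\tau M-Q_\tau=MQ_\tau-Q_\tau=\frac{M^\tau-I}{\tau}\longrightarrow0,
\]
each limit point $Q$ satisfies $QM=MQ=Q$. If $Q$ and $Q'$ are limit points, it
follows that $QQ_\tau=Q$ and $Q_\tau Q'=Q'$ for all $\tau$. Letting $Q_\tau$
tend to $Q'$ in the first identity and to $Q$ in the second, along suitable
subsequences, gives $Q=QQ'=Q'$. Hence $Q_\tau$ converges to a matrix $Q$. For
any initial distribution $u$, the time averages $uQ_\tau$ converge to $uQ$,
which is stationary because $uQM=uQ$.\qed

\begin{thebibliography}{99}

\bibitem{NS}
Nowak, M. \& Sigmund, K.
The evolution of stochastic strategies in the prisoner's dilemma.
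\emph{Acta Applicandae Mathematicae} \textbf{20}, 247--265 (1990).

\bibitem{Baklanov}
Baklanov, A.
Reactive strategies: an inch of memory, a mile of equilibria.
\emph{Games} \textbf{12}, 42 (2021).

\bibitem{PD}
Press, W.~H. \& Dyson, F.~J.
Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary
opponent.
\emph{PNAS} \textbf{109}, 10409--10413 (2012).

\bibitem{LNZ}
Lev\'insk\'y, R., Neyman, A. \& Zelen\'y, M.
Should I remember more than you? Best responses to factored strategies.
\emph{International Journal of Game Theory} \textbf{49}, 1105--1124 (2020).

\bibitem{GANH}
Glynatsi, N.~E., Akin, E., Nowak, M.~A. \& Hilbe, C.
Conditional cooperation with longer memory.
\emph{PNAS} \textbf{121} (2024).

\bibitem{LHG25}
Lesigang, F., Hilbe, C. \& Glynatsi, N.~E.
Can I afford to remember less than you? Best responses in repeated additive
games.
\emph{Economics Letters} (2025).

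\bibitem{LHG26}
Lesigang, F., Hilbe, C. \& Glynatsi, N.~E.
Characterisation of reactive Nash equilibria in repeated additive games.
arXiv:2606.27653 (2026).

\bibitem{KF}
Kamihigashi, T. \& Furusawa, T.
Global dynamics in repeated games with additively separable payoffs.
\emph{Review of Economic Dynamics} \textbf{13}, 899--918 (2010).

\bibitem{WP}
Wolfe, J.~P. \& Plotkin, J.~B.
Multi-agent learning of reactive strategies in iterated games.
arXiv:2610.15054 (2026).

\bibitem{Akin}
Akin, E.
The iterated Prisoner's Dilemma: good strategies and their dynamics.
In \emph{Ergodic Theory: Advances in Dynamical Systems}, 77--107
(De Gruyter, 2016).

\bibitem{MH}
McAvoy, A. \& Hauert, C.
Autocratic strategies for iterated games with arbitrary action spaces.
\emph{PNAS} \textbf{113}, 3573--3578 (2016).

\bibitem{DM}
Dimou, N. \& McAvoy, A.
Expectation-enforcing strategies for repeated games.
arXiv:2511.19828 (2025).

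\bibitem{BNS}
Boerlijst, M.~C., Nowak, M.~A. \& Sigmund, K.
Equal pay for all prisoners.
\emph{American Mathematical Monthly} \textbf{104}, 303--305 (1997).

\end{thebibliography}

\end{document}
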